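# A short proof of Scott's surrogate regret bounds for example-dependent costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Scott (2011) obtained surrogate regret bounds for classification with example-dependent costs under polynomial or subGaussian tail conditions. We give a short proof of his main theorem. The triangle inequality turns an affine lower bound for the cost-insensitive problem into one for the cost-sensitive problem, and the theorem follows from a single tangent line. The argument treats both tail conditions at once and needs only a bounded conditional mean absolute deviation. It yields an explicit bound that improves the exponent for polynomial tails and is attained for the hinge and least squares losses.

## 1 Introduction

Let $(X,Z)\in\mathcal X\times\mathbb R$ be a random pair and let $\gamma\in\mathbb R$. In classification with *example-dependent costs*, a decision function $f:\mathcal X\to\mathbb R$ guesses whether $Z$ exceeds $\gamma$, and pays $|Z-\gamma|$ when it is wrong. Its risk is

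$$R_\gamma(f)=E\big[|Z-\gamma|\,1_{\{\operatorname{sign}f(X)\ne\operatorname{sign}(Z-\gamma)\}}\big].$$

Algorithms usually replace the indicator by a more tractable loss $L$, such as the hinge loss, and work with

$$R_{L_\gamma}(f)=E\big[|Z-\gamma|\,L(\operatorname{sign}(Z-\gamma),f(X))\big].$$

Write $R_\gamma^*$ and $R_{L_\gamma}^*$ for the infima over measurable $f$. Scott (2011), building on Zhang (2004), Bartlett et al. (2006) and Steinwart (2007), constructed a function $\psi_{L,\gamma}$ with

$$\psi_{L,\gamma}(R_\gamma(f)-R_\gamma^*)\le R_{L_\gamma}(f)-R_{L_\gamma}^*.$$

The substantial task is to bound $\psi_{L,\gamma}$ from below. This is done in his main result, Theorem 3, together with Theorem 2 for hinge-type losses. (Our numbering and comparisons refer to his manuscript of January 29, 2011.)

Our contribution is a simpler proof of these theorems, in a stronger form. With $h(x)=E[Z\mid X=x]$, it rests on the inequality

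$$E[\,|Z-\gamma|\mid X=x]\le |h(x)-\gamma|+E[\,|Z-h(x)|\mid X=x]. \tag{1}$$

Once the last term is bounded by a constant, the right side is affine in $|h(x)-\gamma|$. The whole argument can then be carried out with lines, which pass directly through convex envelopes and expectations.

Section 2 discusses earlier arguments. Section 3 states the results, Section 4 concludes, and Section 5 contains the proofs. The complete proof of Scott's Theorem 3 is Lemma 1 together with Sections 5.1 and 5.2. The rest of Section 5 recovers his other theorems and shows that the bound is sharp.

## 2 Related Problems

**Cost-insensitive classification.** Condition (A) below is due to Zhang (2004). Convex envelopes of the conditional regret, and the compactness argument in our Proposition 2, come from Bartlett et al. (2006). Our tangent inequality is the one commonly used to prove the inequalities of Jensen and Hölder. Retaining the probability of the error event to obtain low-noise rates, as we do in Theorem 2, appears in Mao et al. (2024).

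**Example-dependent costs.** The only earlier proof of the lower bound on $\psi_{L,\gamma}$ known to us is Scott's; see also Scott (2012) on asymmetric losses. We keep its first step, a rescaling of the conditional risk that he traces to Steinwart (2007), and reprove it in Lemma 1. Scott next estimates the left side of (1) by splitting on the sign of $h(x)-\gamma$ and integrating a shifted tail, separately for each tail condition. He then divides each resulting bound into two regimes and convexifies. Inequality (1) and one tangent line replace these steps. His estimate for polynomial tails diverges as $h(x)\to\gamma$, whereas (1) stays bounded, which explains our better exponent.

**Reweighting.** If $W=E|Z-\gamma|$ is positive and finite, tilting the distribution by $|Z-\gamma|/W$ removes the costs (Zadrozny et al., 2003; Kitagawa et al., 2021). Zhang's bound then gives

$$R_\gamma(f)-R_\gamma^*\le 2c\,W^{1-1/s}(R_{L_\gamma}(f)-R_{L_\gamma}^*)^{1/s},$$

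with $c$ and $s$ as in (A). This is a short argument for a different statement. Its constant depends on the marginal law of $X$, while $\psi_{L,\gamma}$ does not. Moreover, Scott's hypotheses do not control $W$. They hold when $Z$ is a Cauchy variable $X$ plus independent Gaussian noise, and then $W=\infty$.

**Treatment rules.** Outcome weighted learning leads to the same weighted risks. Zhou and Kosorok (2017, Theorem 2.3) prove a bound of the preceding type for convex margin losses and finite expected weight. Wang (2026) develops a transform for general margin losses when the conditional expected weight is bounded. Neither assumption follows from Scott's, which restrict only the noise $Z-h(X)$.

## 3 Surrogate Regret Bounds

We follow Scott's notation, with $\operatorname{sign}(0)=-1$. A loss $L$ is given by two measurable functions $L_{\pm1}=L(\pm1,\cdot):\mathbb R\to[0,\infty)$. No convexity or symmetry is assumed. For $\eta\in[0,1]$, put

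$$C_L(\eta,t)=\eta L_1(t)+(1-\eta)L_{-1}(t),\qquad H_L(\eta)=\inf_{t:\,t(2\eta-1)\le0}C_L(\eta,t)-\inf_tC_L(\eta,t).$$

Fix conditional laws of $Z$ given $X=x$, each with a finite mean $h(x)$, and write $P_x$ and $E_x$ for probability and expectation under them. Set

$$\Delta(x)=|h(x)-\gamma|,\quad m(x)=E_x|Z-h(x)|,\quad h_1(x)=E_x(Z-\gamma)_+,\quad h_{-1}(x)=E_x(\gamma-Z)_+.$$

The cost-sensitive counterparts of $C_L$ and $H_L$ are

$$C_{L,\gamma}(x,t)=h_1(x)L_1(t)+h_{-1}(x)L_{-1}(t),$$

$$H_{L,\gamma}(x)=\inf_{t:\,t(h(x)-\gamma)\le0}C_{L,\gamma}(x,t)-\inf_tC_{L,\gamma}(x,t).$$

Let $B_\gamma=\sup_x\Delta(x)$, possibly infinite. We take $B_\gamma>0$, since otherwise every classifier is optimal. Define $\mu_{L,\gamma}(0)=0$ and

$$\mu_{L,\gamma}(\epsilon)=\inf\{H_{L,\gamma}(x):\Delta(x)\ge\epsilon\},\qquad 0<\epsilon<B_\gamma.$$

Finally, $\psi_{L,\gamma}=\mu_{L,\gamma}^{**}$ is the biconjugate, that is, the supremum of all affine functions lying below $\mu_{L,\gamma}$ on $[0,B_\gamma)$. It is convex and nonnegative, and vanishes at $0$.

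We use one condition on the loss and one on the noise.

**(A)** For some $c>0$ and $s\ge1$, we have $|\eta-\frac12|^s\le c^sH_L(\eta)$ for all $\eta\in[0,1]$.

**(M)** For some $M\in(0,\infty)$, we have $m(x)\le M$ for all $x$.

**Theorem 1.** *Assume (A) and (M). Then for all $\epsilon\in[0,B_\gamma)$,*

$$\psi_{L,\gamma}(\epsilon)\ge\frac{1}{(2c)^s}\,\frac{\epsilon^s}{(\epsilon+M)^{s-1}}.$$

*When $s=1$, the bound $\psi_{L,\gamma}(\epsilon)\ge\epsilon/(2c)$ holds without (M).*

Scott assumes one of the following, each of which implies (M).

**(B)** For some $C>0$ and $\beta>1$, we have $P_x(|Z-h(x)|\ge t)\le Ct^{-\beta}$ for all $x$ and $t>0$.

**(C)** For some $C,C'>0$, we have $P_x(|Z-h(x)|\ge t)\le Ce^{-C't^2}$ for all $x$ and $t>0$.

**Corollary 1** (Scott's Theorem 3). *Assume (A) and either (B) or (C). Let $\rho=s+(\beta-1)(s-1)$ under (B), and $\rho=s$ under (C). There are $c_1,c_2,\epsilon_0>0$ such that, on $[0,B_\gamma)$,*

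$$\psi_{L,\gamma}(\epsilon)\ge\begin{cases}c_1\epsilon^\rho,&\epsilon\le\epsilon_0,\\ c_1\epsilon_0^\rho+c_2(\epsilon-\epsilon_0),&\epsilon>\epsilon_0,\end{cases}$$

*and the right side is convex.*

Scott's second branch is printed without the positive term $c_1\epsilon_0^\rho$. Including it strengthens the inequality and makes the branches meet, as his assertion of convexity requires.

We turn to the regrets themselves. In Theorem 2 and Corollary 2 the optimal risks are taken to be finite, so that

$$r=R_\gamma(f)-R_\gamma^*\qquad\text{and}\qquad r_L=R_{L_\gamma}(f)-R_{L_\gamma}^*$$

are defined. Let $S_f$ be the event that $\operatorname{sign}f(X)\ne\operatorname{sign}(h(X)-\gamma)$. We read $\psi_{L,\gamma}(\infty)$ as a limit.

**Theorem 2.** *Let $f$ be measurable.*

*(i) For every loss, $\psi_{L,\gamma}(r)\le r_L$.*

*(ii) Assume (A). If $r_L$ and $N=E[1_{S_f}m(X)]$ are finite, then $r$ is finite and*

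$$r^s\le(2c)^s(r+N)^{s-1}r_L.$$

Part (i) is Scott's Theorem 1. Part (ii) gives faster rates under a low-noise condition.

**(D)** For some $\kappa>0$ and $\alpha\in[0,1]$, we have $P(S_f)\le\kappa r^\alpha$ for all measurable $f$.

The choice $\alpha=0$, $\kappa=1$ imposes no restriction.

**Corollary 2.** *Assume (A), (M) and (D), and let $K=(2c)^s(1+\kappa M)^{s-1}$. Whenever $r_L\le1/K$,*

$$r\le(Kr_L)^{1/(1+(1-\alpha)(s-1))}.$$

This contains Scott's Corollary 2 (take $\alpha=0$) and his Theorem 4. Under (C) his exponent equals ours. Under (B) it is $1/(1+\beta(1-\alpha)(s-1))$, which is no larger, so his bound follows because $Kr_L\le1$.

Theorem 1 can hold with equality. Part (i) below is the remaining assertion of Scott's Theorem 2.

**Proposition 1.** *(i) The hinge loss satisfies (A) with $s=1$ and $c=\frac12$, and $\psi_{L,\gamma}(\epsilon)=\epsilon$ on $[0,B_\gamma)$.*

*(ii) The least squares loss satisfies (A) with $s=2$ and $c=\frac12$. For each $M>0$, there are conditional laws satisfying (M) for which $\psi_{L,\gamma}(\epsilon)=\epsilon^2/(\epsilon+M)$ for all $\epsilon\ge0$.*

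Scott closes by asking whether calibration alone makes $\psi_{L,\gamma}$ invertible, and suggests that a rate condition like (A) may be needed. Under (M), it is not.

**Proposition 2.** *If $H_L(\eta)>0$ for all $\eta\ne\frac12$ and (M) holds, then $\psi_{L,\gamma}$ is strictly increasing on $[0,B_\gamma)$. Without (M), it can vanish on this interval even when (A) holds and $H_{L,\gamma}>0$ everywhere.*

## 4 Conclusions

The tail conditions in Scott's theorem are needed only to bound the conditional mean absolute deviation. For this purpose polynomial tails are as good as subGaussian ones, and the resulting bound depends on neither the threshold nor the size of the regression function.

The loss enters only through the lines lying below $H_L$, viewed against $|2\eta-1|$. When $H_L$ is known explicitly, Lemma 1 can be applied to those lines directly, without passing through (A).

## 5 Proofs

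The following lemma transfers a line from the cost-insensitive problem to the cost-sensitive one.

**Lemma 1.** *Let $p\ge q\ge0$ satisfy $H_L(\eta)\ge p|2\eta-1|-q$ for all $\eta\in[0,1]$. Then for all $x$,*

$$H_{L,\gamma}(x)\ge(p-q)\Delta(x)-q\,m(x). \tag{2}$$

*Under (M), it follows that $\psi_{L,\gamma}(\epsilon)\ge p\epsilon-q(\epsilon+M)$. If $q=0$, then $\psi_{L,\gamma}(\epsilon)\ge p\epsilon$ without (M).*

*Proof.* Fix $x$ and let $w=h_1(x)+h_{-1}(x)=E_x|Z-\gamma|$. The triangle inequality gives $w\le\Delta(x)+m(x)$. If $w=0$, both sides of (2) vanish. Otherwise put $\eta=h_1(x)/w$. Then

$$C_{L,\gamma}(x,t)=wC_L(\eta,t),\qquad h(x)-\gamma=h_1(x)-h_{-1}(x)=w(2\eta-1).$$

The infima defining $H_{L,\gamma}(x)$ and $H_L(\eta)$ therefore run over the same sets, and

$$H_{L,\gamma}(x)=wH_L(\eta)\ge p\Delta(x)-qw\ge(p-q)\Delta(x)-q\,m(x). \tag{3}$$

Under (M), the line $\ell(\epsilon)=(p-q)\epsilon-qM$ is nondecreasing, so $H_{L,\gamma}(x)\ge\ell(\epsilon)$ whenever $\Delta(x)\ge\epsilon$. Also $\ell(0)\le0$. Thus $\ell\le\mu_{L,\gamma}$, and hence $\ell\le\psi_{L,\gamma}$. If $q=0$, no bound on $m$ is used. □

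### 5.1 Proof of Theorem 1

For $\lambda\in(0,1]$, the convex function $u^s$ on $[0,\infty)$ lies above its tangent at $\lambda$:

$$u^s\ge s\lambda^{s-1}u-(s-1)\lambda^s.$$

Condition (A) says that $H_L(\eta)\ge(2c)^{-s}|2\eta-1|^s$. So Lemma 1 applies with

$$p=(2c)^{-s}s\lambda^{s-1},\qquad q=(2c)^{-s}(s-1)\lambda^s. \tag{4}$$

The case $\epsilon=0$ is trivial. For $\epsilon>0$, choose $\lambda=\epsilon/(\epsilon+M)$ to get

$$\psi_{L,\gamma}(\epsilon)\ge p\epsilon-q(\epsilon+M)=\frac1{(2c)^s}\,\frac{\epsilon^s}{(\epsilon+M)^{s-1}}.$$

If $s=1$, then $p=1/(2c)$ and $q=0$ for every $\lambda$, so (M) is not needed. □

### 5.2 Proof of Corollary 1

Since $m(x)=\int_0^\infty P_x(|Z-h(x)|\ge t)\,dt$, condition (M) holds with $M=1+C/(\beta-1)$ under (B), and with $M=\frac C2\sqrt{\pi/C'}$ under (C).

Put $v=\epsilon/M$ and $c_2=2^{1-s}(2c)^{-s}$. Using $1+v\le2\max(1,v)$ and then $\rho\ge s\ge1$, Theorem 1 gives

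$$\psi_{L,\gamma}(\epsilon)\ge c_2M\min(v^s,v)\ge c_2M\int_0^v\min(u^{\rho-1},1)\,du.$$

The last expression is the stated bound, with $\epsilon_0=M$ and $c_1=c_2M^{1-\rho}/\rho$. It is convex because the integrand is nondecreasing. □

### 5.3 Proof of Theorem 2

**Lemma 2.** *If an affine function $\ell$ lies below $\mu_{L,\gamma}$, then $\ell(0)\le0$ and $\ell(\Delta(x))\le H_{L,\gamma}(x)$ for all $x$.*

*Proof.* We have $\ell(0)\le\mu_{L,\gamma}(0)=0\le H_{L,\gamma}(x)$, which also settles the case $\Delta(x)=0$. Otherwise, let $\epsilon\uparrow\Delta(x)$ in $\ell(\epsilon)\le\mu_{L,\gamma}(\epsilon)\le H_{L,\gamma}(x)$. □

We first check that risks can be minimized pointwise. Choose $t_1,t_2,\ldots$ so that the points $(L_1(t_n),L_{-1}(t_n))$ are dense in the range of $(L_1,L_{-1})$. Then

$$C^*(x):=\inf_tC_{L,\gamma}(x,t)=\inf_nC_{L,\gamma}(x,t_n)$$

is measurable. For any $\delta>0$, selecting the first $t_n$ with $C_{L,\gamma}(x,t_n)<C^*(x)+\delta$ defines a measurable decision function. Hence $R_{L_\gamma}^*=E\,C^*(X)$, and

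$$r_L=E[G],\qquad\text{where } G=C_{L,\gamma}(X,f(X))-C^*(X).$$

For the 0/1 loss, the conditional risk is $h_1(x)$ when $t\le0$ and $h_{-1}(x)$ when $t>0$, so this formula reads $r=E[1_{S_f}\Delta(X)]$. For a general loss, $f(X)(h(X)-\gamma)\le0$ on $S_f$, so

$$G\ge1_{S_f}H_{L,\gamma}(X). \tag{5}$$

(i) For any affine $\ell\le\mu_{L,\gamma}$, Lemma 2 and (5) give $G\ge\ell(1_{S_f}\Delta(X))$. If $r<\infty$, take expectations and then the supremum over $\ell$. If $r=\infty$, then either some such $\ell$ has positive slope, which forces $r_L=\infty$, or $\psi_{L,\gamma}$ vanishes on $[0,\infty)$.

(ii) With $p$ and $q$ from (4), inequalities (2) and (5) give $r_L\ge(p-q)r-qN$. The choice $\lambda=1$ shows that $r<\infty$. If $r>0$, the choice $\lambda=r/(r+N)$ gives the claim, and if $r=0$ there is nothing to prove. □

### 5.4 Proof of Corollary 2

Assume $r>0$. Since $N\le MP(S_f)\le\kappa Mr^\alpha$, Theorem 2(ii) gives

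$$r^s\le K\max(r,r^\alpha)^{s-1}r_L.$$

If $r>1$, this says $r\le Kr_L\le1$, a contradiction. So $r\le1$, and the inequality becomes $r^{s-\alpha(s-1)}\le Kr_L$. □

### 5.5 Proof of Proposition 1

(i) Let $L(y,t)=\max(0,1-yt)$. Clipping $t$ to $[-1,1]$ preserves its sign and does not increase the loss. On that interval $C_L(\eta,t)=1-t(2\eta-1)$, so $H_L(\eta)=|2\eta-1|$. Theorem 1 gives $\psi_{L,\gamma}(\epsilon)\ge\epsilon$, and the identity in (3) gives $H_{L,\gamma}=\Delta$.

Given $\epsilon\in[0,B_\gamma)$, choose $x$ with $\Delta(x)>\epsilon$. By Lemma 2, every affine $\ell\le\mu_{L,\gamma}$ lies below the identity function at $0$ and at $\Delta(x)$, and hence at $\epsilon$. Thus $\psi_{L,\gamma}(\epsilon)\le\epsilon$.

(ii) Let $L(y,t)=(1-yt)^2$. Then $C_L(\eta,t)=1-2t(2\eta-1)+t^2$, so $H_L(\eta)=(2\eta-1)^2$. When $\Delta(x)>0$, the identity in (3) gives

$$H_{L,\gamma}(x)=\Delta(x)^2/E_x|Z-\gamma|. \tag{6}$$

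Take $\mathcal X=\{(d,T):d>0,\ T\ge\max(d,M)\}$. Given $x=(d,T)$, let $Z-\gamma$ equal $d+T$ or $d-T$ with probability $M/(2T)$ each, and $d$ otherwise. Then

$$\Delta(x)=d,\qquad m(x)=M,\qquad E_x|Z-\gamma|=d+M-dM/T.$$

Setting $d=\epsilon>0$ and letting $T\to\infty$ in (6) gives $\psi_{L,\gamma}(\epsilon)\le\mu_{L,\gamma}(\epsilon)\le\epsilon^2/(\epsilon+M)$. Theorem 1 gives the reverse inequality. □

### 5.6 Proof of Proposition 2

A finite-valued infimum of affine functions on $[0,1]$ is concave and upper semicontinuous, and therefore continuous. On each of $[0,\frac12)$ and $(\frac12,1]$, the function $H_L$ is a difference of two such functions, so it is continuous there.

Given $\epsilon\in(0,B_\gamma)$, put $\delta=\epsilon/(2(\epsilon+M))$. By compactness,

$$p:=\min\{H_L(\eta):|2\eta-1|\ge\delta\}>0.$$

Then $H_L(\eta)\ge p|2\eta-1|-p\delta$ for all $\eta$, and Lemma 1 gives $\psi_{L,\gamma}(\epsilon)\ge p\epsilon/2>0$. A finite convex function on $[0,B_\gamma)$ that vanishes at $0$ and is positive elsewhere is strictly increasing.

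For the second assertion, take the least squares loss and $\mathcal X=\{1,2,\ldots\}$. Given $X=x$, let $Z=\gamma+1\pm x$ with equal probabilities. Then $\Delta(x)=1$, and $H_{L,\gamma}(x)=1/x$ by (6). Hence $\mu_{L,\gamma}$ and $\psi_{L,\gamma}$ vanish on $[0,1)$. □
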